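\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hmargin=1.3in,vmargin=1.2in]{geometry}
\usepackage{natbib}
\usepackage{enumerate}
\allowdisplaybreaks
\DeclareMathOperator{\var}{Var}
\newcommand{\ch}{P^{\rm ch}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Improving on the Optimal Matched-Pair Design in\\ Randomized Controlled Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{bai} showed that sorting units by their expected outcomes and pairing neighbors gives the most precise difference-in-means estimator among stratified designs that treat half of each stratum. I construct a design that is at least as precise as all of these, and typically strictly more precise, at every sample size and under the same assumption that the ordering is correct. Suppose further that the expected outcome is an unknown smooth function of the sorting variable with positive slope, and that this variable has a density bounded above and below on an interval. Then the part of the mean-squared error that depends on the design falls from order $n^{-3}$ to order $n^{-5}$. This rate is minimax among all designs for functions with a Lipschitz derivative. Moreover, a design with the same finite-sample guarantee can beat it for at most one such smooth function, up to location and scale.
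\end{abstract}

This paper asks how far one can improve on the best stratified design in a randomized controlled trial. Let $g(X)$ be the expected sum of the two potential outcomes given the covariates. \cite{bai} proves that the mean-squared error (MSE) of the difference-in-means estimator is minimized over stratifications by sorting units on $g$ and pairing neighbors. The result is useful because it needs only the ordering of $g$. A researcher who believes that $g$ increases with an observed score, such as the baseline outcome, can apply it without knowing how.

The same belief contains information that stratification does not use. In each pair, treating the higher unit pushes the estimator up and treating the lower unit pushes it down. A matched-pair design makes these choices independently across pairs. They can instead be arranged to offset each other.

In Section \ref{sec:finite}, I characterize all designs that are at least as precise as every stratification whenever the ordering is correct. I call them \emph{safe}. I then construct a safe design, \emph{chained pairs}, that strictly improves on the optimal stratification outside degenerate cases. It has no tuning parameter and takes $O(n \log n)$ operations for $2n$ units. If the potential outcomes are stochastically increasing in the score, the comparison extends from squared error to general convex losses.

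In Section \ref{sec:rates}, I determine the size of the gain. The MSE is the sum of a term that no design affects and a term $V$ that depends on the design. Under the best stratification, $V$ has mean of order $n^{-3}$, however smooth $g$ is. Under chained pairs the order is $n^{-3-2\alpha}$ if $g$, as a function of the score, has an $\alpha$-H\"older derivative. The same design attains this rate for every $\alpha \in (0,1]$, and no design has a better worst-case rate. I also show that safe designs cannot profit from further smoothness. Given any two smooth functions with positive slopes that are not affinely related, every safe design incurs order $n^{-5}$ or more on one of them. Section \ref{sec:discussion} discusses the scope of the results.

\paragraph{Related Literature} The closest papers are \cite{bai}, \cite{kak}, and \cite{cyt26}. \cite{kak} propose forming pairs and then choosing the assignments within pairs jointly to balance covariate means, and I share this starting point. For one uniform covariate they obtain a mean imbalance of $O_P(n^{-4})$, which is better than my bound when $g$ is exactly linear. Their MSE comparisons for nonlinear $g$ are by simulation. \cite{cyt26} studies the rate of $V$ with covariates of any dimension. In my normalization and for one covariate, he shows that matched pairs cannot beat $n^{-3}$ and that no design can beat $n^{-1-2\beta}$ uniformly over functions of smoothness $\beta$. His rates for kernel versions of the Gram--Schmidt walk design of \cite{hssz}, which he also combines with matching, reach $n^{-2}$ up to logarithms. Chained pairs attain the exponent in his lower bound, over H\"older classes, for $1 < \beta \leq 2$. Designs that randomize between one optimized assignment and its mirror image appear in \cite{kallus} and \cite{cyt21}. Such a design is best when the values of $g$ are known, but it is not safe; see Remark \ref{rem:twopoint}.

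The rounding step in my design is not new. It is a weighted form of the pivotal method of \cite{dt98} and \cite{srinivasan}, and a special case of the cube method of \cite{dt04}. That such steps create negative correlation is well known, as is their analysis through multilinear extensions \citep{cvz}. \cite{grs} give convex-order comparisons for stratified sampling of monotone functions. To my knowledge, the new elements here are the characterization of safe designs, the comparison with all stratifications under convex loss, the order in which pairs are rounded and the resulting rates, and the lower bound for safe designs.

\section{Setup and Notation} \label{sec:setup}

There are $2n$ units, with $n \geq 2$. Unit $i$ has potential outcomes $Y_i(1), Y_i(0)$ and covariates $X_i$. These triples are i.i.d.\ and the potential outcomes have finite second moments. Write $X^{(n)} = (X_1, \dots, X_{2n})$. Let $Z_i = 1$ if unit $i$ is treated and $Z_i = -1$ otherwise, and let $Y_i$ be its observed outcome.

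A \emph{design} $P$ is a conditional distribution of $Z^{(n)} = (Z_1, \dots, Z_{2n})$ given $X^{(n)}$ with $E_P[Z_i | X^{(n)}] = 0$ for all $i$. Assignments are independent of the potential outcomes given $X^{(n)}$. A \emph{stratification} partitions the units into sets of even size and treats a uniformly chosen half of each set, independently across sets. Let $\Lambda_n$ be the set of stratifications.

The target is $\theta = E[Y_i(1) - Y_i(0)]$, and the estimator is
\[ \hat\theta_n = \frac1n \sum_{1 \leq i \leq 2n} Z_i Y_i~. \]
It is the difference in means whenever exactly $n$ units are treated. Define
\[ g(x) = E[Y_i(1) + Y_i(0) | X_i = x]~, \qquad \theta_n = \frac{1}{2n} \sum_i E[Y_i(1) - Y_i(0) | X_i]~, \]
and $g_i = g(X_i)$. Then $E[\hat\theta_n | X^{(n)}, Z^{(n)}] = \theta_n + \frac{1}{2n}\sum_i Z_i g_i$. By the law of total variance,
\begin{equation} \label{eq:mse}
E_P[(\hat\theta_n - \theta)^2 | X^{(n)}] = (\theta_n - \theta)^2 + \frac{1}{2n^2} \sum_i \big(\var[Y_i(1) | X_i] + \var[Y_i(0) | X_i]\big) + V(P, g)~,
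\end{equation}
where
\[ V(P, g) = \frac{1}{4n^2} E_P\Big[ \Big( \sum_i Z_i g_i \Big)^2 \Big| X^{(n)} \Big]~. \]
Only $V$ depends on the design, so comparing MSEs amounts to comparing $V$.

The researcher observes a real-valued \emph{score} $H_i = h(X_i)$. Relabel the units so that $H_1 \leq \dots \leq H_{2n}$, breaking ties by the original labels. \emph{Pair} $s$ consists of units $2s-1$ and $2s$. Put
\[ \delta_s = H_{2s} - H_{2s-1}~, \qquad d_s = g_{2s} - g_{2s-1}~. \]
Let $\lambda^h$ be the stratification into these pairs, so that $4n^2 V(\lambda^h, g) = \sum_s d_s^2$.

\begin{assumption} \label{as:order}
The score orders the units correctly: $g_1 \leq \dots \leq g_{2n}$.
\end{assumption}

The assumption holds if $g = \varphi \circ h$ for a nondecreasing, possibly unknown, function $\varphi$. It holds automatically if $h = g$.

I use two results of \cite{bai}, numbered as in the arXiv version. His Lemma 2.2 states that every stratification is a mixture of stratifications whose strata all have size two. His Theorem 2.1 states that under Assumption \ref{as:order},
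\begin{equation} \label{eq:bai}
V(\lambda^h, g) = \min_{\lambda \in \Lambda_n} V(\lambda, g)~.
\end{equation}

\section{Dominating the Optimal Stratification} \label{sec:finite}

All probabilities and expectations in this section are conditional on $X^{(n)}$. The main theorem rests on two lemmas. The first says where to look for a better design, and the second computes the MSE of the one I propose.

Call $P$ \emph{safe} if $V(P, g) \leq \min_{\lambda \in \Lambda_n} V(\lambda, g)$ for every vector $g_1 \leq \dots \leq g_{2n}$. Suppose $P$ is safe, and take $g_i = I\{i > 2k\}$ for some $0 \leq k < n$. All $d_s$ vanish, so $\sum_{i > 2k} Z_i = 0$ with probability one. Since this holds for each $k$, exactly one unit in each pair is treated. For any design with this property, write $\varepsilon_s = Z_{2s}$. Then $\sum_i Z_i g_i = \sum_s \varepsilon_s d_s$, and
\[ 4n^2 V(P, g) = \sum_s d_s^2 + 2 \sum_{s < t} E_P[\varepsilon_s \varepsilon_t] d_s d_t~. \]
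As $g$ ranges over nondecreasing vectors, $d$ ranges over $[0, \infty)^n$. The last sum is nonpositive for all such $d$ if all of its coefficients are nonpositive. Taking $d$ with two nonzero entries shows the converse. Together with \eqref{eq:bai}, this proves the first lemma.

\begin{lemma} \label{lem:safe}
A design $P$ is safe if and only if it treats exactly one unit in each pair and $E_P[\varepsilon_s \varepsilon_t] \leq 0$ for all $s \neq t$.
\end{lemma}

In particular, under Assumption \ref{as:order} the optimal stratification has the largest MSE of any safe design.

I now define the \emph{chained-pair design} $\ch$. Pairs with $\delta_s = 0$ receive independent fair signs $\varepsilon_s$ and take no part in the steps below. The other pairs are handled as follows.
\begin{enumerate}[(a)]
\item Place pair $s$ in \emph{tier} $0$ if $n\delta_s > \frac12$, and in tier $j \geq 1$ if $2^{-j-1} < n\delta_s \leq 2^{-j}$. Form a queue consisting of tier $0$ in increasing order of $s$, then tier $1$ in decreasing order, then tier $2$ in increasing order, and so on. Write $s \prec t$ if $s$ is ahead of $t$.
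\item Give each pair a state $z_s$, initially $0$. Call pair $s$ \emph{open} while $|z_s| < \delta_s$.
\item Go through the queue. At the turn of pair $t$, do nothing if no earlier pair is open. Otherwise $t$ \emph{meets} the earlier open pair $s$. Set
\[ \eta^+ = \min\{\delta_s - z_s, \delta_t\}~, \qquad \eta^- = \min\{\delta_s + z_s, \delta_t\}~. \]
Draw $\eta = \eta^+$ with probability $\eta^- / (\eta^+ + \eta^-)$ and $\eta = -\eta^-$ otherwise. Replace $(z_s, z_t) = (z_s, 0)$ by $(z_s + \eta, -\eta)$.
\item If a pair $s$ is open after the last turn, move $z_s$ to $\pm\delta_s$ with probabilities $(1 \pm z_s/\delta_s)/2$.
\item Set $\varepsilon_s = z_s / \delta_s$.
\end{enumerate}
Unit $2s$ is treated if $\varepsilon_s = 1$, and unit $2s-1$ is treated otherwise.

A meeting keeps both states within their ranges and closes at least one of the two pairs. Hence at most one earlier pair is open at any turn, and the procedure is well defined. Every move has conditional mean zero, so $z$ is a martingale and each unit is treated with probability $\frac12$.

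Meetings leave $\sum_s z_s$ unchanged, so the score is balanced exactly until step (d). The queue has two purposes. Passing to smaller gaps makes the error in step (d) small. Reversing direction between tiers keeps pairs that meet close to each other, so that $g$ has nearly the same slope in both.

For $s \prec t$, let $w_{st} = w_{ts} = E[\eta^2 I\{s \text{ and } t \text{ meet}\}]$, where $\eta$ is the draw at the turn of $t$. Let $r_s$ be the expected squared change of $z_s$ in step (d). For fixed numbers $b_s$, a meeting changes $\sum_s b_s z_s$ by $\eta(b_s - b_t)$. Orthogonality of martingale increments gives \eqref{eq:formula} below, and taking $b$ to be a unit vector gives \eqref{eq:rows}.

\begin{lemma} \label{lem:formula}
Under $\ch$, with sums taken over the pairs in the queue, for all real numbers $b_s$,
\begin{align}
E\Big[ \Big( \sum_s b_s \delta_s \varepsilon_s \Big)^2 \Big] & = \sum_{s \prec t} w_{st} (b_s - b_t)^2 + \sum_s r_s b_s^2~, \label{eq:formula} \\
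\delta_s^2 & = r_s + \sum_{t \neq s} w_{st}~. \label{eq:rows}
\end{align}
\end{lemma}

Apply the lemma to the slopes $a_s = d_s / \delta_s$. A pair outside the queue contributes $d_s^2$ under both $\ch$ and $\lambda^h$, so
\[ 4n^2 V(\ch, g) = \sum_{1 \leq s \leq n} d_s^2 - 2 \sum_{s \prec t} w_{st} a_s a_t~. \]
Under Assumption \ref{as:order}, all slopes are nonnegative. The first two pairs in the queue always meet, and for them $w_{st} = \min\{\delta_s^2, \delta_t^2\} > 0$. Without the assumption, \eqref{eq:rows} still gives $2\sum_{s \prec t} w_{st} |a_s a_t| \leq \sum_{s \prec t} w_{st}(a_s^2 + a_t^2) \leq \sum_s d_s^2$. This proves the main finite-sample result.

\begin{theorem} \label{thm:main}
The chained-pair design is safe. Under Assumption \ref{as:order},
\[ V(\ch, g) = \min_{\lambda \in \Lambda_n} V(\lambda, g) - \frac{1}{2n^2} \sum_{s \prec t} w_{st} a_s a_t~, \]
and every term in the sum is nonnegative. If $g$ is a strictly increasing function of the score and at least two pairs have $\delta_s > 0$, then the MSE under $\ch$ is strictly smaller than under every stratification. Without Assumption \ref{as:order}, $V(\ch, g) \leq 2 V(\lambda^h, g)$.
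\end{theorem}

\begin{remark} \label{rem:ranks}
A strict improvement is available even if only the ranks are known. The argument above applies unchanged with $H_i = i$. For even $n$, the design then splits the sample into consecutive sets of four and treats either the two outer or the two inner units of each. This is the ABBA arrangement advocated for field trials by \cite{student}. It gives $4n^2 V = \sum_k (d_{2k-1} - d_{2k})^2$ instead of $\sum_k (d_{2k-1}^2 + d_{2k}^2)$. The rates in Section \ref{sec:rates} use the values of the score.
\end{remark}

\begin{remark} \label{rem:twopoint}
For $n \geq 3$, a design supported on one assignment and its mirror image is never safe. If it treats one unit in each pair, then two of $\varepsilon_1, \varepsilon_2, \varepsilon_3$ always agree, and Lemma \ref{lem:safe} applies. Such a design loses to $\lambda^h$ for some $g$ with the correct ordering.
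\end{remark}

If the score orders the distributions of the potential outcomes and not only their means, then both \eqref{eq:bai} and the domination in Theorem \ref{thm:main} extend to other losses, such as absolute error.

\begin{theorem} \label{thm:convex}
Suppose that for $d \in \{0, 1\}$ and every $y$, $\Pr\{Y_i(d) > y | X^{(n)}\}$ is nondecreasing in $i$. Let $\psi: \mathbf R \to \mathbf R$ be convex with at most quadratic growth. Then for every $\lambda \in \Lambda_n$,
\[ E_{\ch}[\psi(\hat\theta_n - \theta) | X^{(n)}] \leq E_{\lambda^h}[\psi(\hat\theta_n - \theta) | X^{(n)}] \leq E_{\lambda}[\psi(\hat\theta_n - \theta) | X^{(n)}]~. \]
\end{theorem}

This theorem and those of the next section are proved in Appendix \ref{sec:proofs}.

\section{Asymptotic Results} \label{sec:rates}

Theorem \ref{thm:main} does not say how large the gain is or whether another design would gain more. To answer these questions, I let $g = \varphi \circ h$ and average over the covariates. Write
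\[ \bar V_n(P, \varphi) = E[V(P, \varphi \circ h)]~. \]

\begin{assumption} \label{as:density}
The score $h(X_i)$ takes values in $[0,1]$ and has a density $f$ with $0 < \underline f \leq f \leq \bar f < \infty$ on $[0,1]$.
\end{assumption}

\subsection{The Size of the Gain}

\begin{theorem} \label{thm:upper}
Suppose Assumption \ref{as:density} holds. There are constants $c, C > 0$, depending only on $\underline f$ and $\bar f$, such that the following hold.
\begin{enumerate}[\rm (a)]
\item If $\varphi' \geq b > 0$, then $E[\min_{\lambda \in \Lambda_n} V(\lambda, \varphi \circ h)] \geq c b^2 n^{-3}$.
\item If $|\varphi'| \leq L_0$ and $|\varphi'(x) - \varphi'(y)| \leq L_1 |x - y|^\alpha$ on $[0,1]$ for some $\alpha \in (0, 1]$, then for all $n \geq 2$,
\[ \bar V_n(\ch, \varphi) \leq C \big( L_1^2 n^{-3-2\alpha} + L_0^2 n^{-6} \big)~. \]
\item If $\varphi$ is absolutely continuous with a square-integrable derivative, then $n^3 \bar V_n(\ch, \varphi) \to 0$.
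\end{enumerate}
\end{theorem}

Thus, for twice continuously differentiable $\varphi$ with positive derivative, chained pairs remove all but a fraction $O(n^{-2})$ of the design-dependent error left by the best stratification. The design does not use $\varphi$, $\alpha$, or $f$.

\subsection{Limits to Further Improvement}

Let $\Phi_\alpha$ be the set of $\varphi$ with $\frac12 \leq \varphi' \leq \frac32$ and $|\varphi'(x) - \varphi'(y)| \leq |x - y|^\alpha$ on $[0,1]$. The first lower bound covers all designs, safe or not. It follows from the random-sign argument of \cite{bakhvalov}, and its exponent is the one in \cite{cyt26}. I include the short proof to cover this particular class.

\begin{theorem} \label{thm:minimax}
Suppose Assumption \ref{as:density} holds and $\alpha \in (0,1]$. There is $c > 0$ such that for all large $n$ and every design $P$,
\[ \sup_{\varphi \in \Phi_\alpha} \bar V_n(P, \varphi) \geq c n^{-3-2\alpha}~. \]
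Hence $\ch$ attains the minimax rate over $\Phi_\alpha$ for every $\alpha \in (0,1]$.
\end{theorem}

The least favorable functions in Theorem \ref{thm:minimax} oscillate more quickly as $n$ grows. One might therefore hope that another safe design does better on fixed, very smooth functions. The next theorem rules this out.

\begin{theorem} \label{thm:two}
Suppose Assumption \ref{as:density} holds. Let $\varphi_1$ and $\varphi_2$ be twice continuously differentiable on $[0,1]$ with positive derivatives, and suppose $\varphi_2' / \varphi_1'$ is not constant. There is $c > 0$ such that for all large $n$ and every design $P$ that is safe for almost every $X^{(n)}$,
\[ \bar V_n(P, \varphi_1) + \bar V_n(P, \varphi_2) \geq c n^{-5}~. \]
\end{theorem}

\begin{remark}
The design in Theorem \ref{thm:two} may be chosen with knowledge of $f$, $\varphi_1$, and $\varphi_2$. Consequently, among twice continuously differentiable functions with positive derivative, a sequence of safe designs has $\bar V_n = o(n^{-5})$ for at most one function, up to location and scale. Chained pairs have $\bar V_n = O(n^{-5})$ for all of them and $O(n^{-6})$ for affine ones. Both the rate and the single exception are therefore attained. The phenomenon resembles the saturation of positive linear operators at two derivatives in approximation theory \citep{korovkin}.
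\end{remark}

\section{Discussion and Recommendations for Empirical Practice} \label{sec:discussion}

A researcher who would pair on a score because expected outcomes increase with it can use chained pairs instead. The same units are paired and one unit in each pair is treated. If the ordering is right, the MSE cannot rise. If it is wrong, the design-dependent term at most doubles.

The improvement concerns $V$, which is also the quantity minimized in \eqref{eq:bai}. The other terms in \eqref{eq:mse} are typically of order $n^{-1}$ and are common to all designs. The gain therefore matters most in small samples with a highly predictive score. The results of Section \ref{sec:finite} place no restriction on the distribution of the score, but the rates in Section \ref{sec:rates} do not cover scores with unbounded support. I have not studied standard errors under chained pairs or treatment probabilities other than one half.

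\appendix

\section{Proofs of Main Results} \label{sec:proofs}

I write $a \lesssim b$ if $a \leq Cb$ for a constant $C$, and $c$ denotes a positive constant that may change from line to line. Constants depend only on $\underline f$ and $\bar f$, except in the proof of Theorem \ref{thm:two}, where they may depend on $f$, $\varphi_1$, and $\varphi_2$. Under Assumption \ref{as:density}, the scores are distinct with probability one. I write $F$ for their distribution function and set $H_0 = 0$ and $H_{2n+1} = 1$.

\subsection{Proof of Theorem \ref{thm:convex}}

Condition on $X^{(n)}$. For a given assignment, let $R = E[\psi(\hat\theta_n - \theta) | X^{(n)}, Z^{(n)}]$, which is finite. Take four distinct units with $i < i'$ and $k < k'$, and fix the status of all others. Let $R(e, e')$ be the value of $R$ when $Z_{i'} = -Z_i = e$ and $Z_{k'} = -Z_k = e'$. I first show
\begin{equation} \label{eq:super}
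R(1, 1) + R(-1, -1) \geq R(1, -1) + R(-1, 1)~.
\end{equation}
Units $i$ and $i'$ contribute $U^+ = Y_{i'}(1) - Y_i(0)$ to $n\hat\theta_n$ if $e = 1$, and $U^- = Y_i(1) - Y_{i'}(0)$ if $e = -1$. By hypothesis and independence across units, $U^+$ is stochastically larger than $U^-$. Only their marginal laws enter \eqref{eq:super}, so I may couple them with $U^+ \geq U^-$. Do the same, independently, for $k$ and $k'$. A convex function satisfies $\psi(x + u + v) + \psi(x) \geq \psi(x + u) + \psi(x + v)$ for $u, v \geq 0$. Taking expectations gives \eqref{eq:super}.

For the second inequality in the theorem, it suffices by Lemma 2.2 of \cite{bai} to consider $\lambda$ with strata of size two. Suppose units $1$ and $2$ are not paired together, and call their partners $i < k$. Fix the status of all other units, and let $R_{ab}$ be the value of $R$ when $a$ and $b$ are the treated units among $1, 2, i, k$. Four times the expected loss equals
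\begin{align*}
R_{1i} + R_{2k} + R_{1k} + R_{2i} & \quad \text{under } \{1,2\}, \{i,k\}~, \\
R_{12} + R_{ik} + R_{1k} + R_{2i} & \quad \text{under } \{1,i\}, \{2,k\}~, \\
R_{12} + R_{ik} + R_{1i} + R_{2k} & \quad \text{under } \{1,k\}, \{2,i\}~.
\end{align*}
Applying \eqref{eq:super} to $1 < k$ and $2 < i$ gives $R_{12} + R_{ik} \geq R_{1i} + R_{2k}$. Applying it to $1 < i$ and $2 < k$ gives $R_{12} + R_{ik} \geq R_{1k} + R_{2i}$. So switching to $\{1,2\}, \{i,k\}$ does not raise the expected loss. Repeating this with units $3$ and $4$, and so on, leads to $\lambda^h$.

For the first inequality, view $R$ as a function of $\varepsilon \in \{-1,1\}^n$. For $y \in [-1,1]^n$, let $\tilde R(y)$ be its expectation under independent signs with means $y_s$. Then $\tilde R$ is affine in each coordinate, and $\partial_s \partial_t \tilde R \geq 0$ for $s \neq t$ by \eqref{eq:super}. Follow $y_s = z_s / \delta_s$ through the procedure, keeping $y_s = 0$ for pairs outside the queue until their signs are drawn. At a meeting of $s$ and $t$, the conditional expected change in $\tilde R(y)$ is
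\[ -\frac{\eta^+ \eta^-}{\delta_s \delta_t} \, \partial_s \partial_t \tilde R(y) \leq 0~, \]
because $\eta$ has mean zero and variance $\eta^+\eta^-$. Every other move changes one coordinate and has mean zero, so it preserves the expectation of $\tilde R$. Hence $E_{\ch}[R(\varepsilon)] \leq \tilde R(0)$, which is the expected loss under $\lambda^h$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Part (a) follows from \eqref{eq:bai}, the bound $d_s \geq b \delta_s$, and Lemma \ref{lem:moments}(a).

For (b), let $\Delta_{st}$ be the length of the shortest interval containing the scores of pairs $s$ and $t$. By the mean value theorem, $|a_s| \leq L_0$ and $|a_s - a_t| \leq L_1 \Delta_{st}^\alpha$. Since $x^{2\alpha} \leq 1 + x^2$ for $x \geq 0$, Lemma \ref{lem:formula} gives
\[ 4n^2 V(\ch, \varphi \circ h) \leq L_1^2 n^{-2\alpha} \Big( \sum_s \delta_s^2 + n^2 \sum_{s \prec t} w_{st} \Delta_{st}^2 \Big) + L_0^2 \sum_s r_s~. \]
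Take expectations and apply Lemma \ref{lem:moments}.

For (c), let $\zeta$ be absolutely continuous, and let $\ell(x)$ be the length of the interval $[H_i, H_{i+1})$ containing $x$. The distance from $x$ to a given end of this interval exceeds $y$ with probability at most $e^{-2n \underline f y}$, so $E[\ell(x)] \lesssim n^{-1}$. By the last claim of Theorem \ref{thm:main} and the Cauchy--Schwarz inequality,
\[ \bar V_n(\ch, \zeta) \leq 2 \bar V_n(\lambda^h, \zeta) \leq \frac{1}{2n^2} \int_0^1 \zeta'(x)^2 E[\ell(x)] \, dx \lesssim n^{-3} \int_0^1 \zeta'(x)^2 \, dx~. \]
Write $\varphi = \varphi_0 + \zeta$ with $\varphi_0$ a polynomial. Then $\bar V_n(\ch, \varphi) \leq 2\bar V_n(\ch, \varphi_0) + 2\bar V_n(\ch, \zeta)$. By (b), $\limsup_n n^3 \bar V_n(\ch, \varphi) \lesssim \int (\varphi' - \varphi_0')^2$, which can be made arbitrarily small. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

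Fix a smooth function $\chi$ on $\mathbf R$ that vanishes outside $(0,1)$ and equals $1$ on $[\frac13, \frac23]$. For $\xi \in \{-1,1\}^n$, let
\[ \varphi_\xi(x) = x + c_0 n^{-1-\alpha} \sum_{0 \leq k < n} \xi_k \chi(nx - k)~. \]
Then $|\varphi_\xi' - 1| \lesssim c_0$ and $|\varphi_\xi'(x) - \varphi_\xi'(y)| \lesssim c_0 n^{-\alpha} \min\{1, n|x-y|\} \leq c_0 |x-y|^\alpha$. So $\varphi_\xi \in \Phi_\alpha$ for a small constant $c_0$. For any assignment, the average over $\xi$ of $(\sum_i Z_i \varphi_\xi(H_i))^2$ is at least
\[ c_0^2 n^{-2-2\alpha} \sum_{0 \leq k < n} \Big( \sum_i Z_i \chi(nH_i - k) \Big)^2~. \]
The $k$th square equals $1$ if $[k/n, (k+1)/n]$ contains exactly one score and that score lies in its middle third. For $n \geq 2\bar f$, this event has probability at least $\frac23 \underline f (1 - \bar f / n)^{2n-1} \gtrsim 1$. The average of $\bar V_n(P, \varphi_\xi)$ over $\xi$ is therefore $\gtrsim n^{-3-2\alpha}$. \qed

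\subsection{Proof of Theorem \ref{thm:two}}

Multiply $\varphi_2$ by a positive constant so that $q = \varphi_2' / \varphi_1'$ takes values in $(0, \frac12]$. For $x < y$, define
\[ \bar q(x, y) = \frac{\varphi_2(y) - \varphi_2(x)}{\varphi_1(y) - \varphi_1(x)} = \frac{\int_x^y q \varphi_1'}{\int_x^y \varphi_1'}~. \]
Let $u_s = \varphi_1(H_{2s}) - \varphi_1(H_{2s-1})$, $v_s = \bar q(H_{2s-1}, H_{2s})$, and $\rho_s = \min_{t \neq s} |v_s - v_t|$. By Lemma \ref{lem:safe}, the matrix $E_P[\varepsilon \varepsilon' | X^{(n)}]$ satisfies the hypotheses of Lemma \ref{lem:matrix}. Hence
\[ 44 n^2 \big( \bar V_n(P, \varphi_1) + \bar V_n(P, \varphi_2) \big) \geq E\Big[ \sum_s u_s^2 \rho_s^2 \Big]~. \]
The right side does not depend on $P$. It remains to show that it is $\gtrsim n^{-3}$.

Because $q$ is continuously differentiable and not constant, there is a nondegenerate closed interval $I_0 \subset (0,1)$ on which $q'$ has constant sign and is bounded away from zero. For $x < y$ in $I_0$, the difference $q(y) - \bar q(x,y)$ has that sign and has absolute value $\gtrsim y - x$. Therefore
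\begin{equation} \label{eq:deriv}
\frac{\partial \bar q(x,y)}{\partial y} = \frac{\varphi_1'(y) (q(y) - \bar q(x,y))}{\varphi_1(y) - \varphi_1(x)}
\end{equation}
has constant sign and absolute value at least some $c_1 > 0$.

Let $J_s = [H_{2s-2}, H_{2s+1}]$ and let $m_s$ be its length. Let $S$ be the set of even $s < n$ with $J_s \subseteq I_0$. For $s \in S$, let $K_s$ be the number of $t \neq s$ with $v_t \in q(J_s)$. The intervals $J_s$, $s \in S$, are disjoint, and $q$ is one-to-one on $I_0$. So the intervals $q(J_s)$ are disjoint too, and
\begin{equation} \label{eq:count}
\sum_{s \in S} (K_s + 2) \leq 2n~.
\end{equation}

Fix $s$ and condition on all ordered scores other than $H_{2s-1}$ and $H_{2s}$. This determines $J_s$, $K_s$, and whether $s \in S$. Suppose $s \in S$. The conditional density of $(H_{2s-1}, H_{2s})$ is $\gtrsim m_s^{-2}$ on $\{(x,y) \in J_s^2: x < y\}$. Mark the two endpoints of $q(J_s)$ and the $K_s$ values $v_t$ inside it, and put
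\[ \gamma = \frac{c_1 m_s}{12 (K_s + 2)}~. \]
Fix $x$ in the first third of $J_s$. By \eqref{eq:deriv}, the set of $y$ in the last third for which $\bar q(x,y)$ is within $\gamma$ of a marked point has length at most $2\gamma(K_s + 2)/c_1 = m_s / 6$. For the other $y$ in the last third, $u_s \gtrsim m_s$, and $\rho_s \geq \gamma$ because $\bar q(x,y) \in q(J_s)$. These $(x,y)$ form a set of area at least $m_s^2/18$, which has conditional probability $\gtrsim 1$. Thus
\begin{equation} \label{eq:holder}
E\Big[ \sum_s u_s^2 \rho_s^2 \Big] \gtrsim E\Big[ \sum_{s \in S} \frac{m_s^4}{(K_s + 2)^2} \Big] \geq \frac{(E[\sum_{s \in S} m_s])^4}{(E[\sum_{s \in S} (K_s + 2)^{2/3}])^3} \geq \frac{(E[\sum_{s \in S} m_s])^4}{(2n)^3}~,
\end{equation}
by H\"older's inequality and \eqref{eq:count}.

Finally, for large $n$ there are $\gtrsim n$ even indices $s$ with $s/n$ in the middle third of $F(I_0)$. By the Glivenko--Cantelli theorem, all of them lie in $S$ with probability tending to one. For each of them, $\bar f m_s \geq F(H_{2s+1}) - F(H_{2s-2})$, which has a $\mathrm{Beta}(3, 2n-2)$ distribution. So $\Pr\{m_s \geq c/n\} \geq \frac12$ for a small $c$. It follows that $E[\sum_{s \in S} m_s] \gtrsim 1$ for large $n$, and \eqref{eq:holder} completes the proof. \qed

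\section{Auxiliary Lemmas}

The first lemma shows that an open pair is unlikely to survive many meetings with pairs of comparable gap.

\begin{lemma} \label{lem:survive}
Fix $X^{(n)}$ and a pair $s$ in the queue. Let $A$ and $B$ be sets of pairs behind $s$, with every member of $B$ behind every member of $A$. Then
\[ r_s + \sum_{t \in B} w_{st} \leq 2 \delta_s^2 \exp\Big( -\frac14 \sum_{t \in A} \min\{1, \delta_t^2 / \delta_s^2\} \Big)~. \]
\end{lemma}

\begin{proof}
If $A$ is empty, use \eqref{eq:rows}. Otherwise let $\omega = \pi / (4\delta_s)$ and $\Psi = \cos(\omega z_s) I\{s \text{ is open}\}$. Note that $\Psi \geq 2^{-1/2}$ while $s$ is open.

Suppose $s$ is open with state $z$ at the turn of $t \succ s$. It stays open only if $\eta = \delta_t$ or $\eta = -\delta_t$. Each of these has probability at most $\frac12$, because $\eta^+, \eta^- \leq \delta_t$. So the conditional mean of $\Psi$ after the meeting is at most
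\[ \frac12 \sum_{\pm} \cos(\omega(z \pm \delta_t)) I\{|z \pm \delta_t| < \delta_s\}~. \]
If $\delta_t \leq \delta_s$, both cosines are nonnegative, and dropping the indicators gives $\cos(\omega z)\cos(\omega \delta_t)$. If $\delta_t > \delta_s$, at most one indicator is nonzero, and the expression is at most $\frac12 \leq \cos(\omega z) \cos(\pi/4)$. Now $\cos x \leq e^{-x^2/2}$ on $[0, \pi/4]$ and $\pi^2/32 > \frac14$. Hence the turn of $t$ multiplies $E[\Psi]$ by at most $\exp(-\frac14 \min\{1, \delta_t^2/\delta_s^2\})$.

Let $z^*$ be the state of $s$ just after the last turn in $A$. It follows that $\Pr\{|z^*| < \delta_s\}$ is at most $\sqrt2$ times the exponential in the statement. The left side of the statement is at most the expected sum of the later squared increments of the martingale $z_s$. This equals $E[\delta_s^2 - (z^*)^2] \leq \delta_s^2 \Pr\{|z^*| < \delta_s\}$.
\end{proof}

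\begin{lemma} \label{lem:moments}
Suppose Assumption \ref{as:density} holds, and let $\Delta_{st}$ be the length of the shortest interval containing the scores of pairs $s$ and $t$. Then
\begin{enumerate}[\rm (a)]
\item $n^{-1} \lesssim E[\sum_s \delta_s^2] \lesssim n^{-1}$;
\item $E[\sum_s r_s] \lesssim n^{-4}$;
\item $E[\sum_{s \prec t} w_{st} \Delta_{st}^2] \lesssim n^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $F(H_{2s}) - F(H_{2s-1})$ lies between $\underline f \delta_s$ and $\bar f \delta_s$ and has a $\mathrm{Beta}(1, 2n)$ distribution. This gives (a).

\medskip\noindent\emph{Step 1: Conditioning.} Let $\Gamma$ be a $\mathrm{Gamma}(2n+1, 1)$ variable independent of everything else. The variables $\Gamma \cdot (F(H_i) - F(H_{i-1}))$, $1 \leq i \leq 2n+1$, are i.i.d.\ standard exponential. For $1 \leq s \leq n$, define
\[ \ell_s = H_{2s+1} - H_{2s-1}~, \qquad G_s = \Gamma \cdot (F(H_{2s+1}) - F(H_{2s-1}))~. \]
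The $G_s$ are i.i.d.\ with density $x e^{-x}$. Let $\mathcal G$ be the $\sigma$-field generated by $\Gamma, H_1, H_3, \dots, H_{2n-1}$, and let $\kappa = \bar f / \underline f$. Given $\mathcal G$, the gaps $\delta_s$ are independent, and $\delta_s$ has a density between $1/(\kappa \ell_s)$ and $\kappa / \ell_s$ on $(0, \ell_s)$.

The event $\mathcal E = \{n \leq \Gamma \leq 4n\}$ fails with probability $\lesssim e^{-cn}$. The sums in (b) and (c) are at most $\sum_s \delta_s^2 \leq 1$, so it suffices to bound their expectations on $\mathcal E$. On this event,
\[ G_s / (4\bar f) \leq n \ell_s \leq G_s / \underline f~. \]
Call $t$ \emph{regular} if $4\bar f \leq G_t \leq 8\bar f$. On $\mathcal E$, a regular $t$ has $1 \leq n\ell_t \leq 8\kappa$. Writing $j_s$ for the tier of $s$, the following hold on $\mathcal E$ for all $j \geq 0$:
\begin{gather}
\Pr\{j_t = j | \mathcal G\} \gtrsim 2^{-j} \quad \text{if $t$ is regular}~, \label{eq:f1} \\
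E[\delta_s^2 I\{j_s = j\} | \mathcal G] \lesssim n^{-2} 8^{-j} (G_s^2 + G_s^{-1})~, \label{eq:f2} \\
\delta_t / \delta_s \gtrsim (1 + G_s)^{-1} \quad \text{if } j_t \in \{j_s, j_s + 1\}~. \label{eq:f3}
\end{gather}
The first follows from the lower bound on the conditional density. When $s$ is in tier $0$, the other two follow from $\delta_s \leq \ell_s \lesssim G_s / n$. When $s$ is in tier $j \geq 1$, they follow from $\delta_s \leq 2^{-j}/n$ and $\Pr\{j_s = j | \mathcal G\} \leq \kappa 2^{-j} / (n\ell_s)$.

\medskip\noindent\emph{Step 2: A bound for one pair and one tier.} Fix $s$, $j$, and $j' \in \{j, j+1\}$. Fix a nonrandom set $J$ of $m$ indices not containing $s$. Put $A = \{t \in J: j_t = j'\}$ and
\[ T = \delta_s^2 I\{j_s = j\} \exp\Big( -\frac14 \sum_{t \in A} \min\{1, \delta_t^2 / \delta_s^2\} \Big)~. \]
Let $N$ be the number of regular indices in $J$. By \eqref{eq:f3}, on $\mathcal E$ I have $T \leq \delta_s^2 I\{j_s = j\} e^{-b|A|}$ with $b = c(1 + G_s)^{-2} \leq 1$. Use conditional independence, \eqref{eq:f1}, \eqref{eq:f2}, and $1 - p(1 - e^{-b}) \leq e^{-pb/2}$. On $\mathcal E$, they give
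\begin{align}
E[T | \mathcal G] & \lesssim n^{-2} 8^{-j} (G_s^2 + G_s^{-1}) \exp\big( -c 2^{-j} N (1 + G_s)^{-2} \big) \nonumber \\
& \lesssim n^{-2} 8^{-j} (G_s^2 + G_s^{-1}) (1 + G_s)^8 (1 + 2^{-j} N)^{-4}~. \label{eq:cond}
\end{align}
The last expression involves only the i.i.d.\ variables $G_t$, and $E[(G_s^2 + G_s^{-1})(1 + G_s)^{10}] < \infty$. The count $N$ is independent of $G_s$ and is binomial with $m$ trials and a fixed success probability $p_0 > 0$. Since $\Pr\{N < p_0 m / 2\} \leq e^{-p_0 m / 8} \lesssim (1 + m)^{-8}$,
\[ E[(1 + 2^{-j} N)^{-8}] \lesssim (1 + 2^{-j} m)^{-8}~. \]
Taking expectations in \eqref{eq:cond} therefore yields
\begin{equation} \label{eq:T1}
E[I_{\mathcal E} T] \lesssim n^{-2} 8^{-j} (1 + 2^{-j} m)^{-4}~.
\end{equation}
For $k \geq 1$, let $L_k = \sum_{t: |t-s| < 2k} \ell_t$, which is $\mathcal G$-measurable. On $\mathcal E$,
\[ n L_k \lesssim (1 + G_s) \Big( 1 + \sum_{t: 0 < |t-s| < 2k} G_t \Big)~. \]
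The last factor is independent of $G_s$ and has fourth moment $\lesssim k^4$. Multiply \eqref{eq:cond} by $L_k^2$, integrate out $G_s$, and apply the Cauchy--Schwarz inequality to the remaining two factors. The result is
\begin{equation} \label{eq:T2}
E[I_{\mathcal E} T L_k^2] \lesssim n^{-4} 8^{-j} k^2 (1 + 2^{-j} m)^{-4}~.
\end{equation}

\medskip\noindent\emph{Step 3: Proof of (b).} Let $J$ consist of all indices other than $s$, and let $j' = j+1$. If $j_s = j$, every member of $A$ is behind $s$. Lemma \ref{lem:survive} gives $r_s I\{j_s = j\} \leq 2T$. By \eqref{eq:T1},
\[ E[I_{\mathcal E} r_s] \lesssim n^{-2} \Big( \sum_{j: 2^j \leq n} 2^j n^{-4} + \sum_{j: 2^j > n} 8^{-j} \Big) \lesssim n^{-5}~. \]
Summing over $s$ proves (b).

\medskip\noindent\emph{Step 4: Proof of (c).} Fix $s$, $j$, and $k \in \{1, 2, 4, \dots\}$. Let $B = \{t \succ s: k \leq |t - s| < 2k\}$, so that $\Delta_{st} \leq L_k$ for $t \in B$. Work on the event $\{j_s = j\}$. Suppose $j$ is even, so that tier $j$ is traversed in increasing order. The odd case follows by reversing the indices.

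If $s + k - 1 \leq n$, take $J = \{s+1, \dots, s+k-1\}$ and $j' = j$. A member of $B$ is either in tier $j$ with index at least $s + k$, or in a later tier.

If $s + k - 1 > n$, every member of $B$ has index at most $s - k$. Then $B$ is empty unless $s > k$, in which case take $J = \{s-k+1, \dots, s-1\}$ and $j' = j+1$. A member of $B$ is either in tier $j+1$, which is traversed in decreasing order, or in a later tier.

In both cases, $J$ is nonrandom and has $k - 1$ elements, $A$ is behind $s$, and $B$ is behind $A$. Lemma \ref{lem:survive} and \eqref{eq:T2} give
\[ E\Big[ I_{\mathcal E} I\{j_s = j\} \sum_{t \in B} w_{st} \Delta_{st}^2 \Big] \lesssim n^{-4} 8^{-j} k^2 (1 + 2^{-j} k)^{-4}~. \]
The sum of $k^2 (1 + 2^{-j}k)^{-4}$ over $k \in \{1, 2, 4, \dots\}$ is $\lesssim 4^j$. Summing next over $j$ and $s$ gives a total $\lesssim n \cdot n^{-4} \sum_j 2^{-j} \lesssim n^{-3}$.
\end{proof}

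In the last lemma, products and powers of vectors are taken entry by entry.

\begin{lemma} \label{lem:matrix}
Let $\Omega$ be a symmetric positive semidefinite $n \times n$ matrix with unit diagonal and nonpositive off-diagonal entries, and let $Q(x) = x' \Omega x$. Let $u \in (0, \infty)^n$, $v \in [0, \frac12]^n$, and $\rho_s = \min_{t \neq s} |v_s - v_t|$. Then
\[ \sum_s u_s^2 \rho_s^2 \leq 11 \big( Q(u) + Q(vu) \big)~. \]
\end{lemma}

\begin{proof}
For $s \neq t$, put $W_{st} = -\Omega_{st} u_s u_t \geq 0$. For $b \in \mathbf R^n$, put $\mathcal D(b) = \sum_{s < t} W_{st} (b_s - b_t)^2$. Expanding the squares gives the standard identity
\begin{equation} \label{eq:ground}
Q(bu) = u' \Omega (b^2 u) + \mathcal D(b)~.
\end{equation}

I first bound $\mathcal D(v)$ from above. Let $M = \sup_{k \geq 1} Q(v^k u)$, where $k$ ranges over the integers. It is finite because the vectors $v^k u$ are bounded. Each map $x \mapsto x^k$ is $1$-Lipschitz on $[0, \frac12]$, so $\mathcal D(v^k) \leq \mathcal D(v)$. By \eqref{eq:ground} with $b = v^k$ and the Cauchy--Schwarz inequality for $\Omega$,
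\[ M \leq \sqrt{Q(u) M} + \mathcal D(v) \leq \tfrac12 Q(u) + \tfrac12 M + \mathcal D(v)~. \]
Thus $M \leq Q(u) + 2\mathcal D(v)$. By \eqref{eq:ground} with $b = v$,
\[ \mathcal D(v) \leq Q(vu) + \sqrt{Q(u) M} \leq Q(vu) + Q(u) + \tfrac14 M \leq Q(vu) + \tfrac54 Q(u) + \tfrac12 \mathcal D(v)~. \]
Hence $\mathcal D(v) \leq 2 Q(vu) + \frac52 Q(u)$.

Next I bound $\mathcal D(v)$ from below. Since $\Omega_{ss} = 1$, the Cauchy--Schwarz inequality gives $|(\Omega u)_s| \leq \sqrt{Q(u)}$. Therefore
\[ \sum_{t \neq s} W_{st} = u_s^2 - u_s (\Omega u)_s \geq \tfrac12 \big( u_s^2 - Q(u) \big)~, \]
and
\[ 4 \mathcal D(v) \geq 2 \sum_s \rho_s^2 \sum_{t \neq s} W_{st} \geq \sum_s u_s^2 \rho_s^2 - Q(u) \sum_s \rho_s^2~. \]
After sorting the $v_s$, each gap between neighbors is used by at most two of the $\rho_s$. So $\sum_s \rho_s \leq 1$, and hence $\sum_s \rho_s^2 \leq 1$. Combining the two bounds gives $\sum_s u_s^2 \rho_s^2 \leq 8 Q(vu) + 11 Q(u)$.
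\end{proof}

\end{document}
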